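# Energized Fabrics: A Short Proof of a Corrected Optimization Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Optimization Fabrics* by Ratliff, Van Wyk, Xie, Li and Rana asserts that an unbiased system, once energized, damped and forced by a potential, converges to a Karush–Kuhn–Tucker (KKT) point of that potential. The statement is false as printed, so it cannot be proved at full strength. Trajectories need not converge, and we give two closed-form trajectories that converge to boundary points violating the KKT conditions.

This paper gives a short, self-contained proof of a corrected theorem. Under the original hypotheses, with the positive definite metric they use implicitly, every interior accumulation state of a trajectory is a critical point at rest. The trajectory converges to that state if the critical point is isolated or the potential is analytic near it. For limits on the boundary, we recover the KKT conditions under additional assumptions on the metric, the nominal system and the damper. One Cauchy–Schwarz inequality replaces the original chain of projection lemmas, and no invariance principle is invoked.

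## 1 Introduction

Optimization fabrics [1] let a designer specify how a robot moves separately from where it should stop. A second-order equation describes the nominal motion, and a potential describes the goal. The two are made compatible by *energization*, which adds an acceleration along the velocity so that a chosen energy is conserved.

The main result of [1] is Theorem 4.29 (Energized fabrics), with its special case Corollary 5.12 (Geometric fabrics). It makes two claims about an unbiased system that has been energized, forced and damped: every trajectory converges, and every limit is a KKT point of the potential.

**Neither claim holds in the stated generality, so we prove a corrected theorem.** The corrections are as follows.

1. In the interior, the KKT claim holds under the original hypotheses, read with a positive definite metric. It holds for every accumulation point of the state, whether or not the trajectory converges.
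2. Convergence needs more. We assume that an accumulation state exists and that its position is an isolated stationary point. In the interior, a Łojasiewicz inequality can replace isolation.
3. On the boundary, both the tangential and the normal KKT condition can fail. We prove them at *barrier points* (Definition 2.2), where the system obeys uniform bounds in coordinates that move the boundary to infinity.

### 1.1 Related work: Energy arguments for damped systems

The proof in [1] runs through a theorem on general fabrics, a proposition on conservative fabrics, and statements 4.20–4.28 on projectors, eigenspaces and unbiased terms. The shorter account [2] takes the same route. Van Wyk et al. [3] state a version with hard constraints and contact, which we do not treat.

The most economical treatment of energization that we know is by Ratliff and Van Wyk [4]. They restrict to Finsler energies without a boundary and check conservation directly from the energization coefficient. We check it the same way. The arguments in [1, 2, 4] then infer that the derivative of a decreasing, lower bounded energy tends to zero. That inference needs control of the acceleration, which Lemma 3.1 supplies.

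For the related geometric dynamical systems, Cheng et al. [5] obtain convergence to the set of critical rest states from LaSalle's principle. Its usual form [6] requires a compact invariant set and a locally Lipschitz vector field. A forced Finsler system is in general discontinuous at zero velocity, so we argue directly.

Our tools are classical. The use of time windows of fixed length comes from the proof of Barbalat's lemma [6]. Laraki and Mertikopoulos [7] study damped motion in Riemannian barrier metrics using a similar argument and coordinates that flatten the barrier. Theirs is the closest precedent for our boundary analysis. Proposition 3.6 adapts the perturbed energy method of Haraux and Jendoubi [8]. What we contribute is the reduction of energized fabrics to two estimates, the boundary sign argument in this setting, and the two boundary counterexamples.

### 1.2 The heavy ball: A small instance of the argument

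Consider a bounded motion of $\ddot x=-\partial\psi-\dot x$. It has only finitely much energy to lose, so it loses almost none during a late interval of length one. Since its acceleration is bounded, it must be slow throughout that interval. A nonzero gradient would change its velocity by a definite amount in that time. The gradient is therefore small as well.

An energized fabric differs from this system by a variable mass and by terms of order $|\dot x|$. Neither affects the argument.

### 1.3 Overview of the paper

Section 2 fixes the setting, and Section 3 proves the corrected theorem. Section 4 gives a short proof that energization commutes with pullback, which needs no correction. Section 5 presents the counterexamples. No result of [1] is used in our proofs.

## 2 Preliminaries

### 2.1 Manifolds, energies and notation

Let $\mathcal X$ be a smooth manifold with a possibly empty boundary. We work in coordinates, write $v=\dot x$, and call $(x,v)$ the *state*. The letters $c,C$ denote positive constants that may change from line to line.

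A Lagrangian $L(x,v)$ has metric, force and energy

$$M=\partial^2_{vv}L,\qquad f_e=\partial_{vx}L\,v-\partial_xL,\qquad H=v^T\partial_vL-L.$$

Differentiating $H$ gives

$$\partial_vH=Mv,\qquad v^T\partial_xH=v^Tf_e.\tag{1}$$

Energizing $\ddot x+h(x,v)=0$, forcing it with a potential $\psi$ and damping it with a matrix $B(x,v)$ gives

$$\dot v=-h-\alpha v-M^{-1}(\partial\psi+Bv),\qquad \alpha=-\frac{v^T(Mh-f_e)}{v^TMv},\tag{2}$$

where $\alpha v$ is read as $0$ at $v=0$. This is the system of [1, Theorem 4.29]. Throughout Section 3 we assume the following.

- **(A1)** Over the interior, $L$ is either smooth or a Finsler energy (smooth and positive for $v\ne0$, and positively homogeneous of degree 2 in $v$). The metric $M$ is positive definite, and $H$ is lower bounded.
- **(A2)** On each compact set of interior states, $|h|+|f_e|\le C|v|$.
- **(A3)** The potential $\psi$ is smooth on $\mathcal X$. Over the interior, $B$ is continuous and positive definite, or $B=\beta M$ with $\beta$ continuous and positive.

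These assumptions add nothing to those of [1]. Positive definiteness is implicit there, since the energization projector is written with $M^{1/2}$. For smooth terms, (A2) is equivalent to vanishing at $v=0$, which unbiasedness requires at interior points. For terms that are homogeneous of degree 2 and smooth for $v\neq0$, it is automatic.

A Finsler metric may be undefined at $v=0$. We assign it there any one of its values $M(x,e)$ with $e\ne0$. The energy $H=L=\frac12v^TMv$ is still $C^1$, and (1) holds everywhere.

A *trajectory* is a curve $x:[0,\infty)\to\operatorname{int}\mathcal X$ with locally Lipschitz velocity that satisfies (2) almost everywhere. This includes classical solutions. As in [1], we study the limiting behavior of such curves and do not address their existence. Relations between time derivatives are understood almost everywhere. A trajectory *comes to rest* at $x^*$ if $x\to x^*$ and $v\to0$.

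### 2.2 Stationary points and barrier points

Near a boundary point we use coordinates $(y,n)$, where $n\ge0$ and the boundary is $\{n=0\}$.

**Definition 2.1 (Stationary and KKT points).** An interior point is *stationary* if $\partial\psi=0$ there, and a boundary point is *stationary* if $\partial_y\psi=0$ there. A *KKT point* is a stationary point that, if it lies on the boundary, also satisfies $\partial_n\psi\ge0$.

The next definition is our added boundary hypothesis. It plays no role in the interior.

**Definition 2.2 (Barrier point).** Let $u(n)$ be smooth for $n>0$, with $u'>0$, and suppose $u\to-\infty$ and $u'\to\infty$ as $n\to0$. We call $(y,u)$ *stretched coordinates*. A boundary point $x^*$ is a *barrier point* if, for some such coordinates, the following hold for all interior $x$ near $x^*$ and all $v$.

- **(B1)** When the system is written in stretched coordinates, $cI\preceq M\preceq CI$ and $|h|+|f_e|\le C|v|^2$.
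- **(B2)** $B=\beta M$ with $c\le\beta\le C$.
- **(B3)** In the coordinates $(y,n)$, the mixed block $M_{ny}$ is bounded.

For example, add $\dot n^2/(2n^2)$ to a Riemannian kinetic energy that is smooth up to the boundary. Take $B=M$ and $h=(h_y,-k\dot n^2/n)$, where $k$ is constant and $|h_y|\le C(|\dot y|^2+\dot n^2)$. All three conditions then hold with $u=\log n$.

At a barrier point, vectors and norms are taken in stretched coordinates unless we say otherwise. Convergence of positions always refers to $\mathcal X$.

At either an interior point or a barrier point, $\partial\psi$ has a limit $g$ as $x\to x^*$. In the first case $g=\partial\psi(x^*)$. In the second, $\partial_u\psi=\partial_n\psi/u'\to0$, so $g=(\partial_y\psi(x^*),0)$. In both cases, $x^*$ is stationary exactly when $g=0$.

## 3 Energized fabrics

### 3.1 Two estimates

We need two facts about (2): energy is lost whenever the system moves, and at low speed the acceleration is close to $-M^{-1}\partial\psi$.

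**Lemma 3.1.** *Along a trajectory, $E=H+\psi$ satisfies $\dot E=-v^TBv\le0$. Let $x^*$ be an interior or barrier point, and let $R>0$. Then $x^*$ has a neighborhood $U$ such that, whenever $x\in U$ and $|v|\le R$, we have $cI\preceq M\preceq CI$ and*

$$\dot E\le-c|v|^2,\qquad |\dot v+M^{-1}\partial\psi|\le C|v|.\tag{3}$$

*Proof.* The definition of $\alpha$ says that $v^TM(h+\alpha v)=v^Tf_e$. By (1) and (2),

$$\dot E=v^T(M\dot v+f_e+\partial\psi)=-v^TBv.$$

For small $U$, the stated bounds on $M$ hold, together with $v^TBv\ge c|v|^2$ and $|h|+|f_e|+|Bv|\le C|v|$. At a barrier point this follows from (B1) and (B2). At an interior point it follows from (A1)–(A3) and compactness, using unit velocities for a Finsler metric. Finally, Cauchy–Schwarz gives

$$|\alpha v|\le\frac{|v|^2\,|Mh-f_e|}{v^TMv}\le C\big(|h|+|f_e|\big).\tag{4}$$

Substituting these bounds in (2) proves (3). ∎

### 3.2 The optimization theorem

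The theorem is local. It requires neither compactness of $\mathcal X$ nor a lower bound on $\psi$.

**Theorem 3.2 (Energized fabrics, corrected).** *Assume (A1)–(A3), and let $x^*$ be an interior or barrier point. Suppose a trajectory satisfies $x(t_k)\to x^*$ for some times $t_k\to\infty$ at which $v(t_k)$ is bounded. Then:*

1. *$v(t_k)\to0$, and $x^*$ is stationary.*
2. *If $x^*$ is isolated among stationary points, the trajectory comes to rest at $x^*$.*
3. *If $x(t)\to x^*$, then $x^*$ is a KKT point.*

*Proof.* **Part 1.** The energy $E$ is nonincreasing, and $E(t_k)\ge\inf H+\psi(x(t_k))$ is bounded below. So $E$ converges.

Apply Lemma 3.1 with $R=1+\sup_k|v(t_k)|$, shrinking $U$ so that $\partial\psi$ is bounded on it. While $x\in U$ and $|v|\le R$, both $\dot x$ and $\dot v$ are bounded. Hence there is $\tau>0$ such that, for all large $k$, the state stays in this region throughout $I_k=[t_k,t_k+\tau]$. By (3),

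$$c\int_{I_k}|v|^2\,dt\le E(t_k)-E(t_k+\tau)\to0.$$

The Lipschitz constant of $v$ on $I_k$ is bounded independently of $k$. If $|v|\ge\delta$ somewhere on $I_k$, then $|v|\ge\delta/2$ on a subinterval whose length does not depend on $k$. It follows that $\sup_{I_k}|v|\to0$.

Consequently $x\to x^*$ and $\partial\psi\to g$ uniformly on $I_k$. Integrating the second estimate in (3) against $g$ gives

$$g^T\big(v(t_k+\tau)-v(t_k)\big)=-\int_{I_k}g^TM^{-1}g\,dt+o(1)\le-c\tau|g|^2+o(1).$$

The left side tends to zero, so $g=0$.

**Part 2.** Let $\varepsilon>0$. Let $D$ be a compact neighborhood of $x^*$, small enough that it contains no other stationary point and that its boundary points of $\mathcal X$, if any, are barrier points in the same coordinates. By Part 1, the state lies in $K=\{x\in D,\ |v|\le\varepsilon\}$ at all late times $t_k$.

Suppose it leaves $K$ at arbitrarily late times. Then there are exit times $s_j\to\infty$ at which the state is in $K$ and either $|v|=\varepsilon$ or $x$ lies on the frontier of $D$ in $\mathcal X$. Along a subsequence, $x(s_j)\to x'\in D$. Part 1 gives $v(s_j)\to0$ and $x'=x^*$, which excludes both alternatives. So the state eventually stays in $K$. Both $D$ and $\varepsilon$ can be taken arbitrarily small.

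**Part 3.** By Part 1, it remains to exclude $\partial_n\psi(x^*)<0$ at a barrier point. Suppose this inequality holds, and put $w=M^{-1}\partial\psi$.

Since $g=0$, (B1) gives $w_y\to0$. This component is the same in both coordinate systems. In the coordinates $(y,n)$, (B3) gives

$$M_{nn}w_n=\partial_n\psi-M_{ny}w_y\to\partial_n\psi(x^*)<0.$$

Thus $w_u=u'w_n<0$ at late times. By (2), (4), (B1) and (B2), there is $t_0$ after which

$$\ddot u\ge-\beta\dot u-C|v|^2,\qquad \dot E\le-c|v|^2.$$

The approach speed $r=\max(-\dot u,0)$ therefore satisfies $\dot r\le-cr+C|v|^2$. Here we use that $\dot r=0$ almost everywhere on $\{r=0\}$. Since $E$ converges,

$$c\int_{t_0}^\infty r\,dt\le r(t_0)+C\int_{t_0}^\infty|v|^2\,dt<\infty.$$

So $u$ is bounded below, which contradicts $n\to0$. ∎

### 3.3 Geometric, conservative and general fabrics

For Finsler energies the velocity bound is automatic. We then obtain the full conclusion of [1] under hypotheses that can be checked on the design alone.

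**Corollary 3.3 (Geometric fabrics).** *Assume (A1) and (A3). Let $L$ be a Finsler energy, and let $h$ be positively homogeneous of degree 2 in $v$ and smooth for $v\ne0$. Suppose every boundary point is a barrier point, and $\psi$ has compact sublevel sets and isolated stationary points. Then every trajectory comes to rest at a KKT point.*

*Proof.* Homogeneity gives (A2). Since $H\ge0$, we have $\psi(x(t))\le E(0)$, so $x(t_k)\to x^*$ for some $t_k\to\infty$. Near $x^*$,

$$c|v|^2\le v^TMv=2H\le2\big(E(0)-\min\psi\big).$$

Parts 2 and 3 of Theorem 3.2 now apply. ∎

**Remark 3.4 (Conservative fabrics).** A system $M\ddot x+f_e+f_f=0$ with $v^Tf_f=0$ is its own energization, because $h=M^{-1}(f_e+f_f)$ gives $\alpha=0$. Under (A1)–(A3), Theorem 3.2 therefore also gives corrected forms of Proposition 4.18 and Corollary 4.19 of [1].

**Remark 3.5 (General fabrics).** Consider any smooth system $M\ddot x+f=-\partial\psi$ with $M$ invertible. If a solution comes to rest at an interior point $x^*$, then $\dot v$ has a limit. That limit is zero because $v$ converges, so $f(x^*,0)+\partial\psi(x^*)=0$. Conversely, each solution of this equation is a constant trajectory. Interior rest points are thus critical for every $\psi$ exactly when $f(\cdot,0)=0$. This is the interior content of [1, Theorem 4.10] for smooth systems.

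### 3.4 Non-isolated critical points

A redundant manipulator typically has a continuum of goal configurations, so Part 2 does not apply to it. The following supplement, which uses the method of [8], covers this case for analytic potentials.

We say that $\psi$ satisfies a *Łojasiewicz inequality* at $x^*$ if, for some $\theta\in[\frac12,1)$,

$$|\psi(x)-\psi(x^*)|^\theta\le C|\partial\psi(x)|\quad\text{near }x^*.$$

Every function that is real analytic near $x^*$ satisfies one [10].

**Proposition 3.6.** *In the setting of Theorem 3.2, suppose $x^*$ is interior and $\psi$ satisfies a Łojasiewicz inequality there. Then the trajectory comes to rest at $x^*$.*

*Proof.* Let $K=\{|x-x^*|\le\rho,\ |v|\le\rho\}$ with $\rho$ small, and set

$$N=|v|+|\partial\psi|,\qquad F=E-E(x^*,0)+\varepsilon\,v^T\partial\psi.$$

On $K$, (3) and Young's inequality give

$$\tfrac{d}{dt}(v^T\partial\psi)=v^T\partial^2\psi\,v+\dot v^T\partial\psi\le C|v|^2-c|\partial\psi|^2.$$

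For a small fixed $\varepsilon>0$, it follows that $\dot F\le-cN^2$.

Since $\partial_vH=Mv$ and $\partial_xH(x,0)=f_e(x,0)=0$, we have $H(x,v)-H(x^*,0)=O(|v|^2)$. Hence $|F|\le C(N^2+N^{1/\theta})$, and so $|F|^\theta\le CN$ on $K$. Wherever $F\ne0$,

$$\tfrac{d}{dt}\big(\operatorname{sgn}(F)\,|F|^{1-\theta}\big)\le-cN.$$

On a time interval $[s,t]$ spent in $K$, the function $F$ is monotone, and $N=0$ almost everywhere on $\{F=0\}$. Therefore

$$\int_s^t|v|\le C\big(|F(s)|^{1-\theta}+|F(t)|^{1-\theta}\big).\tag{5}$$

By Part 1 of Theorem 3.2 and compactness, $v\to0$ as $t\to\infty$ through times spent in $K$. Also $E\to E(x^*,0)$, so $F\to0$ through those times. Starting from a late $t_k$, the speed thus stays below $\rho$, and (5) keeps $|x-x^*|$ below $\rho$. The state never leaves $K$. By (5), its path has finite length, so $x\to x^*$ and $v\to0$. ∎

## 4 Fabrics on a transform tree

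Working with the scalar $\alpha$ also shortens the proof of [1, Theorem 6.1]. This section does not use (A1)–(A3).

Write $f=Mh$, and let $x=\phi(q)$ be a smooth map with Jacobian $J$, so that $v=J\dot q$. The two operations are

$$\operatorname{energize}_L(M,f)=(M,\ f+\alpha Mv),$$

$$\operatorname{pull}_\phi(M,f)=(\tilde M,\tilde f)=\big(J^TMJ,\ J^T(f+M\dot J\dot q)\big).$$

**Theorem 4.1 (Energization commutes with pullback).** *Let $\tilde L(q,\dot q)=L(\phi(q),J\dot q)$. Wherever $v^TMv\ne0$, so that $\alpha$ is defined,*

$$\operatorname{energize}_{\tilde L}\operatorname{pull}_\phi(M,f)=\operatorname{pull}_\phi\operatorname{energize}_L(M,f).$$

*Proof.* The Lagrangian $\tilde L$ has metric $\tilde M$ and energy $\tilde H=H(\phi(q),J\dot q)$. By (1) and the chain rule,

$$\dot q^T\tilde f_e=\dot q^T\partial_q\tilde H=v^T(f_e+M\dot J\dot q).$$

Thus $\dot q^T(\tilde f-\tilde f_e)=v^T(f-f_e)$. Also $\dot q^T\tilde M\dot q=v^TMv$, so both energizations use the same $\alpha$. Both sides equal $(\tilde M,\ \tilde f+\alpha\tilde M\dot q)$. ∎

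Taking $\phi$ to be a change of coordinates confirms that (2) keeps its form in stretched coordinates.

## 5 Counterexamples

Each system below satisfies the hypotheses of [1, Theorem 4.29 and Corollary 5.12] and violates their conclusion.

### 5.1 Trajectories without a limit

Take $L=\frac12|v|^2$, $h=0$ and $B=I$, so that (2) reads $\ddot x+\dot x+\partial\psi=0$. On $\mathbb R$, the lower bounded potential $\psi=e^{-x}$ has no KKT point at all.

Confining the trajectory is not enough. There is a smooth $\psi$ on $\mathbb R^2$ for which this equation has a bounded solution whose limit set is homeomorphic to a circle. See [9, Corollary 9.2.2], where the construction is credited to Véron, following Curry and Palis–de Melo. Changing $\psi$ outside a large disc makes its sublevel sets compact. The isolation hypothesis in Corollary 3.3 therefore cannot simply be dropped.

### 5.2 Failure of the normal condition

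On $\mathcal X=[0,\infty)$ take

$$L=\frac{\dot n^2}{2n^2},\qquad h=-\frac{\dot n^2}{n},\qquad B=1,\qquad \psi=\frac{n^3}{3}-n.$$

Here $M=n^{-2}$ and $f_e=-\dot n^2/n^3=Mh$, so $\alpha=0$. The unforced solutions $n_0e^{at}$ stay interior, $M^{-1}$ has a finite boundary limit, and $h$ and $f_e$ vanish at interior rest states. There are no tangential conditions to check. An infinite normal mass at the boundary is expressly allowed after Definition 4.6 of [1].

Equation (2) becomes

$$\frac{\ddot n}{n^2}-\frac{\dot n^2}{n^3}+\dot n+n^2-1=0.$$

The curve $n(t)=1/(2e^t-1)$ has $\dot n=-n(1+n)$ and $\ddot n=n(1+n)(1+2n)$. Along it, the left side equals

$$(1+n)-n(1+n)+n^2-1=0.$$

This trajectory comes to rest at $n=0$, where $\psi'(0)=-1$. The limit is a strict local maximum and is not a KKT point.

With $u=\log n$, only (B2) fails. Relative to the mass, the damping vanishes at the boundary.

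### 5.3 Failure of the tangential condition

On $\mathcal X=\mathbb R\times[0,\infty)$ take

$$L=\frac12\Big(\dot y^2+\frac{\dot n^2}{n^2}\Big),\qquad h=\Big(0,\ -\frac{1+2n^2}{n^4}\,\dot n^2\Big),\qquad B=\beta M,\quad\beta=\frac{1+n+2n^3}{1+n^2}.$$

Let $\psi$ be smooth and compactly supported, and equal to $y+2n$ near the segment from $(-1,1)$ to $(0,0)$.

The Lagrangian's own solutions stay interior as before, and $M^{-1}\to\operatorname{diag}(1,0)$, so the metric is boundary aligned. Solutions of $\ddot x+h=0$ satisfy

$$\dot n=a\exp\Big(-\frac1{3n^3}-\frac2n\Big)$$

for a constant $a$, so they also stay interior. Both $h$ and $f_e=(0,-\dot n^2/n^3)$ have zero tangential component and vanish at interior rest states. They are therefore unbiased.

Consider $(y,n)=(-1/t,\,1/t)$ for $t\ge1$. Along this curve,

$$v=n^2(1,-1),\qquad \dot v=-2nv,\qquad h+M^{-1}\partial\psi=(1,-1)=n^{-2}v,$$

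$$\alpha=-\frac{1+2n^2-n^3}{n^2(1+n^2)}=2n-n^{-2}-\beta.$$

The right side of (2) is $-(n^{-2}+\alpha+\beta)v=-2nv$, so the curve is a trajectory. It comes to rest at the origin, where $\partial_y\psi=1$. The limit is not even stationary.

With $u=\log n$, only the bound on $h$ in (B1) fails. The tangential force $\alpha\dot y$ tends to $-1$, so energization has turned an unbiased system into a biased one. This also contradicts Lemma 4.28 of [1].

## 6 Conclusions

With a positive definite metric, the interior optimization property of energized fabrics follows from the two estimates (3) and one integration over a time window. Convergence to a single point and optimality on the boundary require hypotheses beyond those of [1]. Corollary 3.3 gives one sufficient set.

We do not claim that the barrier conditions are the weakest possible. They exclude steep barrier geometries such as the one in Section 5.3, and barrier masses that switch off when the system moves away from the boundary. Terms of both kinds appear in the experiments of [1]. Our results do not decide whether the boundary limits of those designs are KKT points.
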